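# The Minimal Order of Output Feedback Controllers for a Nonlinear Kuramoto–Sivashinsky Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states a controller needs in order to locally stabilize, with a prescribed decay rate $\delta$, a nonlinear Kuramoto–Sivashinsky equation with one Dirichlet boundary input and one Neumann measurement at the opposite end. The controllers are time-invariant, of class $C^2$, and have no direct feedthrough. No architecture is imposed. When $\delta>0$ is fixed and the anti-diffusion parameter $\lambda$ approaches a critical value, the number of unstable modes stays bounded but the minimal order diverges. We compute it up to a bounded additive error. It is equivalent to $\frac{\kappa}{8}\log(1/\varepsilon)/\log\log(1/\varepsilon)$, where $\varepsilon$ is the distance to the critical value and $\kappa\in\{1,2\}$ depends on the arithmetic of that value. A Padé controller is optimal up to the same error, whereas the modal observer-based design with a fixed number of controlled modes needs at least $c\,\varepsilon^{-\kappa/4}$ states. We also find the minimal order, up to absolute multiplicative constants, for all noncritical $\lambda$ and all $\delta\ge1$.

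**Index Terms.** Kuramoto–Sivashinsky PDE, output feedback stabilization, minimal controller order, Padé approximation.

## I. Introduction

Parabolic partial differential equations (PDEs) can be stabilized by finite-dimensional output feedback, as has been known since [2]–[4]. Constructive designs based on spectral reduction and linear matrix inequalities were developed in [5], [6]. They were extended to the linear Kuramoto–Sivashinsky equation (KSE) in [7] and to the nonlinear KSE in [1]. With a single boundary input, the linearized KSE loses controllability when the anti-diffusion parameter $\lambda$ belongs to a discrete critical set [8], [9]. These values are handled in [1], [10] by adding a second input.

The finite-dimensional designs above succeed when the order of the controller is large enough. Much work has gone into estimating or lowering this order, by cascaded output observers [11], small-gain and $L^2$-gain arguments [12], [13], and order reduction [14], [15]. These results give orders that suffice for a particular design. They do not say how many states *every* controller must have, and we are not aware of an answer to this question for the KSE.

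This paper answers it for the single-input single-output plant of [1, Sec. II]. Let $N_*$ be the least order of a time-invariant $C^2$ controller, without feedthrough, that achieves the local decay rate $\delta$. For fixed $\delta>0$ and $\lambda$ at a small distance $\varepsilon$ from a fixed critical value $\lambda_c$, Theorem 1 gives
$$N_*=\bar N+O(1),\qquad 8\bar N\log\frac{\bar N}{c_*(p+\delta)^{1/4}}=\kappa\log\frac1\varepsilon .$$
Here $p$ is the largest uncontrollable eigenvalue at $\lambda_c$ and $c_*\approx0.79$ is an explicit constant. The exponent is $\kappa=2$ if $p>0$ and $\lambda_c/\pi^2$ is even, and $\kappa=1$ otherwise. In particular, $N_*$ cannot be bounded in terms of the number of unstable modes. The controller of [1], with a fixed number of controlled modes, needs an order that grows at least like a power of $1/\varepsilon$ (Proposition 1). Theorem 2 gives matching bounds that are uniform over all noncritical $\lambda$ and all $\delta\ge1$. Away from the critical set they read $1+N_*\asymp\sqrt\lambda+\delta^{1/4}$.

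The nearly optimal controller assigns one closed-loop eigenvalue of maximal multiplicity, an idea used for polynomials in [16] and for delay equations in [17]. The difficulty is to locate the infinitely many other eigenvalues, because the residues of the plant alternate in sign. We do so by adapting the matrix formulation of Padé approximation [18], the steepest descent method with Airy functions [19], and its $\bar\partial$ variant [20]. The matching lower bound uses a determinant argument that is classical in Diophantine approximation. A related growth of the order is known for finite-dimensional plants when the controller is required to be stable [21]. No such requirement is made here.

Section II treats the neighborhood of a critical value. Section III establishes the uniform estimate. Section IV evaluates the formulas on two examples, and Section V concludes.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. In Section II these constants may depend on $\lambda_c$ and $\delta$. In Section III they are absolute. We write $\langle x\rangle=\mathrm{diag}(x,1/x)$, $\mathrm{col}(x,y)=[x\ \ y]^\top$, and $\mathrm{adj}$ for the adjugate of a matrix. Powers are principal unless stated otherwise.

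## II. Minimal order near a critical value

### A. Problem description and preliminary spectral reduction

Let $\lambda>0$ and $\mu\in\mathbb R$. The plant is
$$\begin{aligned}&z_t+z_{xxxx}+\lambda z_{xx}+\mu zz_x=0,\qquad x\in(0,1),\\&z(t,0)=u(t),\qquad z(t,1)=z_{xx}(t,0)=z_{xx}(t,1)=0,\\&y(t)=z_x(t,1).\end{aligned}\tag{1}$$
A controller of order $N\ge0$ is a system
$$\dot{\hat x}=\mathcal F(\hat x,y),\qquad u=\mathcal G(\hat x),\qquad \hat x\in\mathbb R^N,\tag{2}$$
where $\mathcal F,\mathcal G$ are of class $C^2$ and vanish at the origin.

Set $w=z-(1-x)u$ and $\mathcal X=(H^2\cap H_0^1)(0,1)\times\mathbb R^N$. The controller *achieves the rate* $\delta\ge0$ if there is $M_0$ such that all closed-loop trajectories starting close enough to the origin of $\mathcal X$ are global and satisfy
$$\|(w,\hat x)(t)\|_{\mathcal X}\le M_0e^{-\delta t}\|(w,\hat x)(0)\|_{\mathcal X}.$$
We denote by $N_*=N_*(\lambda,\delta)$ the least order of such a controller. None of our bounds on $N_*$ depends on $\mu$.

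The operator $\mathcal A=-\partial_x^4-\lambda\partial_x^2$, with the homogeneous boundary conditions of (1), has eigenfunctions $\sin(n\pi x)$ and eigenvalues $\sigma_n=-n^4\pi^4+\lambda n^2\pi^2$, $n\ge1$. We put $\Pi_N(s)=\prod_{n\le N}(s-\sigma_n)$ and note that
$$\sigma_j-\sigma_i=\pi^2(i^2-j^2)\big((i^2+j^2)\pi^2-\lambda\big).\tag{3}$$
The critical set of [1] is
$$\Lambda=\{(n^2+m^2)\pi^2:\ n,m\text{ integers},\ 0\le n<m\}.$$
Such a pair $(n,m)$ is called a *representation* of $\lambda_c=(n^2+m^2)\pi^2$. At $\lambda=\lambda_c$ we have $\sigma_m=n^2m^2\pi^4$. This eigenvalue is double if $n\ge1$, and it is simple but uncontrollable if $n=0$. We attach the following data to $\lambda_c$:

- $p$ is the largest value of $n^2m^2\pi^4$ over all representations, and $\rho=(p+\delta)^{1/4}$.
- $\mathcal J$ is the set of positive integers occurring in a representation, and $h$ is its cardinality.
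- $\kappa=2$ if $p>0$ and $\lambda_c/\pi^2$ is even, and $\kappa=1$ otherwise.

For $s\in\mathbb C$, let $\alpha,\beta$ be the roots of $\zeta^2-\lambda\zeta+s$. With $f(\zeta)=\sin\sqrt\zeta/\sqrt\zeta$, define
$$D(s)=f(\alpha)f(\beta)=\prod_{n\ge1}\frac{s-\sigma_n}{n^4\pi^4},\qquad E(s)=-\frac{\alpha f(\alpha)-\beta f(\beta)}{\alpha-\beta}.\tag{4}$$
These are real entire functions of $s$ and, with an absolute constant $C$,
$$|D(s)|+|E(s)|\le Ce^{C(\sqrt\lambda+|s|^{1/4})}.\tag{5}$$

Put $S_\zeta(x)=\sin(\sqrt\zeta(1-x))/\sqrt\zeta$. The solutions of $z''''+\lambda z''+sz=0$ with $z(1)=z''(1)=0$ have the basis $S_\alpha$, $(S_\alpha-S_\beta)/(\alpha-\beta)$, the quotient being a derivative if $\alpha=\beta$. In this basis the pair of functionals $(z(0),-z''(0))$ has determinant $D$, and the pair $(z'(1),-z''(0))$ has determinant $E$. Hence the transfer function of the linearized plant is $G=E/D$. Expanding $w$ in a sine series gives
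$$G(s)=-1-2\sum_{n\ge1}\frac{(-1)^ns}{s-\sigma_n}.\tag{6}$$
With $\gamma_j=-2(-1)^j\sigma_j$, we infer from (4) and (6) that
$$E(\sigma_j)=\gamma_jD'(\sigma_j)=\frac{(\lambda-j^2\pi^2)f(\lambda-j^2\pi^2)}{2j^2\pi^2-\lambda}.\tag{7}$$

Let $(A_c,B_c,C_c)$ be the linearization of (2). We define
$$q=\det(sI-A_c),\qquad r=C_c\,\mathrm{adj}(sI-A_c)B_c,\qquad \chi=qD-rE .$$
Every pair of real polynomials with $q$ monic of degree $N$ and $\deg r<N$ comes from a linear controller of order $N$, in companion form.

**Lemma 1.** *If $\chi$ has no zero in $\operatorname{Re}s\ge-\delta$, then the controller achieves the rate $\delta$. Conversely, if it achieves the rate $\delta$, then $\chi$ has no zero in $\operatorname{Re}s>-\delta$, and*
$$\max_{|s+\delta|\le\varrho}|\chi(s)|=|\chi(\varrho-\delta)|,\qquad\varrho>0.\tag{8}$$

**Proof.** We have $w_t=\mathcal Aw-(1-x)\mathcal G'(\hat x)\mathcal F(\hat x,y)-\mu zz_x$ and $y=w_x(t,1)-\mathcal G(\hat x)$. The closed loop is thus a semilinear parabolic equation whose nonlinearity is $C^1$ from $\mathcal X$ to $L^2(0,1)\times\mathbb R^N$. Its linearization generates an analytic semigroup and has compact resolvent.

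In the above basis, the eigenvalue problem is the square linear system
$$z(0)=C_c\hat x,\qquad z''(0)=0,\qquad(sI-A_c)\hat x=B_cz'(1).$$
Its determinant is $\pm\chi(s)$ by the Schur formula. The first claim is then stability by linear approximation [22, Thm. 5.1.1]. For the second, differentiating the flow at the origin [22, Sec. 3.4] shows that the linearized semigroup is $O(e^{-\delta t})$.

In that case $\chi(\cdot-\delta)$ is a real entire function of order at most $1/4$ with all its zeros in the closed left half-plane. Grouping conjugate zeros in its Hadamard product shows that its nonzero Taylor coefficients have the same sign. This gives (8). $\square$

### B. Control strategy

Fix $\lambda_c\in\Lambda$ and $\delta\ge0$ with $p+\delta>0$, and let $\varepsilon=|\lambda-\lambda_c|>0$ be small. We use the $2N$ free coefficients of $q$ and $r$ to impose
$$qD-rE=O\big((s+a)^{2N}\big)\quad\text{as }s\to-a,\qquad a=\delta+1/N.\tag{9}$$
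This is a square linear system. It makes $r/q$ a Padé approximant of $1/G$ at $-a$.

To specify $N$, introduce
$$J(\vartheta)=\int_0^1\frac{e^{-5i\vartheta/4}\,x^{1/4}\,dx}{\sqrt{(1-x)(1-xe^{-2i\vartheta})}},\qquad \frac\pi3\le\vartheta\le\frac{2\pi}5 .$$
The argument of the integrand lies strictly between $-(3\vartheta+\pi)/4$ and $-5\vartheta/4$. Hence $\operatorname{Im}J<0$ and $\operatorname{Re}J(\pi/3)>0>\operatorname{Re}J(2\pi/5)$. We fix a zero $\vartheta\in(\pi/3,2\pi/5)$ of $\operatorname{Re}J$ and set
$$\theta=2iJ(\vartheta)>0,\qquad c_*=\frac e\theta\Big(\frac{\sin\vartheta}2\Big)^{1/4},\qquad\Upsilon_N=\Big(\frac{c_*\rho}{N}\Big)^{8N}.$$
For $\varepsilon<1$, let $\bar N>c_*\rho$ be the real number defined by
$$\Upsilon_{\bar N}=\varepsilon^\kappa.\tag{10}$$
The order of the controller will be the least odd integer $N\ge\bar N$.

### C. Asymptotic model for stability analysis

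In this subsection $N$ is odd, $a\in[\delta,\delta+1/N]$ is arbitrary, and $\lambda$ is close to $\lambda_c$. We use the variables
$$s=-a-(\theta N)^4\xi,\qquad k=\theta N\xi^{1/4},$$
so that $\operatorname{Re}s\ge-a$ becomes $\operatorname{Re}\xi\le0$. Formulas involving $\xi^{1/4}$ are written for $0\le\arg\xi\le\pi$ and extended by complex conjugation.

Define
$$D^0=\frac{ie^{(1-i)k}}{4k^2},\qquad E^0=-\frac{e^k}{4k},\qquad G^0=\frac{E^0}{D^0}=ike^{ik}.$$
The function $D^0$ is holomorphic across the negative $\xi$-axis, and $E^0$ across the positive one. We may label the roots so that $\sqrt\alpha$ and $\sqrt{-\beta}$ are both $k+O(1/k)$. For large $|k|$, (4) then gives $|D|\le C|D^0|$, $|E|\le C|E^0|$, and
$$\frac D{D^0}=1+O(1/k)\ \text{ if }\arg\xi\ge\frac\pi4,\qquad\frac E{E^0}=1+O(1/k)\ \text{ if }\arg\xi\le\frac{3\pi}4.\tag{11}$$

Let $b=e^{i\vartheta}$ and $\Gamma=[\bar b,0]\cup[0,b]$. This arc cuts the unit disc into two sectors $\Omega_\pm\ni\pm1/2$. The exterior of the disc is $\Omega_\infty$. The subscripts $\pm$ denote boundary values on $\Gamma$ from $\Omega_\pm$, or their analytic continuations. On the complement of $\Gamma$ in the Riemann sphere, let $R(\xi)=\sqrt{(\xi-b)(\xi-\bar b)}$ with $R\sim\xi$ at infinity, and
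$$\omega=\frac{1-\xi\cos\vartheta+R}{\xi\sin\vartheta},\qquad\varpi=\cos\frac\vartheta2+\omega\sin\frac\vartheta2,\qquad g(\xi)=-\int_1^\infty\frac{dx}{x^{5/4}R(x\xi)}.$$
Direct computations give $\omega(b)=-i$ and
$$\omega-\frac1\omega=\frac{2(1/\xi-\cos\vartheta)}{\sin\vartheta},\qquad\frac{\xi\omega'}\omega=-\frac1R,\qquad\omega_+\omega_-=-1,\qquad\varpi_+\varpi_-=\frac1\xi.\tag{12}$$
By the first identity, $\omega$ is real only on the real axis, where it is positive. So the powers of $\omega$ and $\varpi$ are holomorphic off $\Gamma$. The same identity shows that $|\omega|\ne1$ for $\operatorname{Re}\xi\le0$. Since $\omega(\infty)=\tan(\vartheta/2)$, we have $|\omega|<1$ there. As $\xi\to0$ in $\Omega_\pm$ we have $R=\pm1+O(\xi)$, whence
$$|\omega|^{\mp1}=\tfrac12|\xi|\sin\vartheta\,\big(1+O(\xi)\big),\qquad g=\mp4+O(|\xi|^{1/4}).\tag{13}$$

In the upper half-plane slit along $[0,b]$, define the phase
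$$\Phi(\xi)=2\int_b^\xi\Big[\Big(\frac\xi\eta\Big)^{1/4}-1\Big]\frac{d\eta}{\eta R(\eta)}=2\log(i\omega)+2g-i\theta\xi^{1/4}.\tag{14}$$
The second expression follows from (12) and from $\int_b^\infty\eta^{-5/4}R^{-1}d\eta=J(\vartheta)$, obtained by setting $\eta=b/x$. On $(0,b)$, both $\Phi$ and $\log(i\omega)$ have opposite boundary values. Hence $g_++g_-=i\theta\xi^{1/4}$ there.

**Lemma 2.** *(i) $\operatorname{Re}\Phi_+>0$ on $(0,b)$, and $\Phi_+=-2\log\xi+O(1)$ near $0$.*

*(ii) The function $x\mapsto\operatorname{Re}\Phi(e^{ix})$ is strictly increasing on $[0,\pi]$ and vanishes at $\vartheta$.*

*(iii) $\operatorname{Re}\Phi\ge c|\xi|^{1/4}$ when $|\xi|\ge1$ and $\operatorname{Re}\xi\le0$.*

**Proof.** (i) For $0<x<1$ the number $R(xb)^2=(x-1)(xb^2-1)$ is not real. Since $R_+(0)=1$, we get $\operatorname{Re}R_+>0$ on $(0,b)$. In (14), the bracket and $d\eta/\eta$ are both negative along the segment from $b$ to $\xi$. This gives the sign. The behavior at $0$ follows from (13).

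(ii) Differentiating (14) gives
$$\xi\Phi'=\frac12\int_b^\xi\Big(\frac\xi\eta\Big)^{1/4}\frac{d\eta}{\eta R}=\frac\Phi4-\frac12\log(i\omega).\tag{15}$$
We have $R(e^{it})=e^{it/2}|R|$ for $0\le t<\vartheta$, and $R(e^{it})=ie^{it/2}|R|$ for $\vartheta<t\le\pi$. So the derivative of $\operatorname{Re}\Phi(e^{ix})$ is
$$\int_x^\vartheta\frac{\cos\frac{3t-x}4}{2|R(e^{it})|}\,dt\quad(x<\vartheta),\qquad\int_\vartheta^x\frac{\sin\frac{3t-x}4}{2|R(e^{it})|}\,dt\quad(x>\vartheta).$$
Both integrands are positive because $\pi/3<\vartheta<\pi/2$.

(iii) By (15) and $|\omega|<1$, the quantity $|\xi|^{-1/4}\operatorname{Re}\Phi$ increases along every ray in $\operatorname{Re}\xi\le0$. We conclude by (ii). $\square$

Now set
$$F=(\theta N)^{1/2}\omega^{N+1/2}\varpi^{-1/4}e^{Ng},\qquad\tau=i\omega\varpi^{-1/2}\xi^{-1/4}.$$
The function $F$ is holomorphic and nonzero off $\Gamma$, including at infinity. Since $N$ is odd, (12) and (14) give
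$$F_+F_-=G^0,\qquad F^2/G^0=\tau e^{N\Phi},\qquad\tau_+\tau_-=\tau(b)=1,\tag{16}$$
where the branches are checked at $\xi=b$.

Let $\Xi=FD^0$ in $\Omega_-$ and $\Xi=E^0/F$ in $\Omega_+$. By (16), $\Xi$ has no jump across $\Gamma$. For any fixed $k_0$, (13) yields
$$|\Xi|\asymp N^{-3/2}\Big(\frac{c_*^4|s+a|}{N^4}\Big)^N\quad\text{on }U_0=\{|k|\le2k_0\},\tag{17}$$
with constants depending on $k_0$. Thus $\Xi$ is holomorphic in the unit disc and has a zero of order $N$ at $\xi=0$. In the variable $s$, the disc $U_0$ has the fixed radius $(2k_0)^4$. Viewing $\Xi$ as a function of $s$, we put
$$H(s)=\sum_{\sigma\in U_0,\ D(\sigma)=0}\frac{\Xi(\sigma)^2}{D'(\sigma)E(\sigma)(s-\sigma)}.$$

We also need a version of $D$ that does not degenerate at $\lambda_c$. Let $D_1=\prod_{j\in\mathcal J}(s-\sigma_j)$. Fix a real monic polynomial $D_*$ of degree $h$ whose zeros are simple, lie outside $|s+\delta|\le\rho^4+1$, and are not zeros of $DE$ at $\lambda=\lambda_c$. Then $\tilde D=DD_*/D_1$ is entire and also satisfies (11).

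**Lemma 3.** *There are arbitrarily large $k_0$, and associated $N_1,c_1,\varepsilon_1>0$, with the following property. Assume that $N\ge N_1$ is odd, $0<\varepsilon<\varepsilon_1$, and $|H|\le c_1$ on $\partial U_0$. Then there is a real $2\times2$ polynomial matrix $P(\xi)$ of degree $N$, with diagonal leading coefficient, such that:*

*(a) $\det P=\xi^{2N}$, and $P\,\mathrm{col}(D,-E)=O(\xi^{2N})$ as $\xi\to0$.*

*(b) $\|P\|\le C|\xi^N/\Xi|$ on $U_0$.*

*(c) The first entry of $P\,\mathrm{col}(D,-E)$ has no zero in $\operatorname{Re}\xi\le0$ other than $\xi=0$.*

*(d) Let $v=(v_1,v_2)$ be a row of polynomials of degree less than $N$, and let $X_0,Y_0$ be holomorphic near $\xi=0$ with $Y_0D-X_0E=1$. Up to sign and order, the entries of $v\,\mathrm{adj}P$ are the Taylor polynomials of degree $2N-1$, at $\xi=0$, of*
$$(v_1D-v_2E)(P_{j2}Y_0-P_{j1}X_0),\qquad j=1,2.$$

*The same holds with $D$ replaced by $\tilde D$ everywhere, including in $H$.*

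**Proof.** We take $k_0$ large and such that, at $\lambda=\lambda_c$, neither $D$ nor $\tilde D$ vanishes on $|s+\delta|=(2k_0)^4$. We cover the sphere by six charts. Three of them are $U_0$ and two discs $U_b,U_{\bar b}$ of small fixed radius $2d_0$, centered at $b$ and $\bar b$. The other three are obtained from $\Omega_\infty,\Omega_+,\Omega_-$ by adding boundary strips of width $c|\xi|$, with $c$ small compared with $d_0$, and removing $\{|k|\le k_0\}$ and the discs of radius $d_0$ centered at $b$ and $\bar b$.

On each chart we construct an invertible matrix $Z_j$, holomorphic away from $\xi=0$, such that
$$Z_jZ_l^{-1}=I+O(1/k)\quad\text{on all overlaps},\tag{18}$$
with a constant independent of $k_0$ and $N$.

*Step 1: the three large charts.* Let $\psi=\frac i4\log\frac{\xi-b}{\xi-\bar b}$, with the branch that is holomorphic off $\Gamma$ and vanishes at infinity. Define
$$M=\begin{bmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{bmatrix}.$$
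Since $\psi_+=\psi_-+\pi/2$, we have $M_+=M_-\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Set
$$Z_\infty=M\langle F\rangle,\qquad Z_-=M\langle F\rangle\begin{bmatrix}1&0\\G&1\end{bmatrix},\qquad Z_+=M\langle F\rangle\begin{bmatrix}1&1/G\\0&1\end{bmatrix},$$
where $M$ and $F$ are continued analytically into the strips. These matrices are holomorphic on their charts by (11).

Up to conjugation by $M$, the matrices $Z_-Z_\infty^{-1}$ and $Z_+Z_\infty^{-1}$ are unit triangular, with off-diagonal entries $G/F^2$ and $F^2/G$ respectively. These entries are $O(e^{-cN})$ on the overlaps, by (11), (16) and Lemma 2(ii). Near $\Gamma$ we find
$$M_-^{-1}Z_+Z_-^{-1}M_-=\begin{bmatrix}G/G^0&-\tau_+^{-1}e^{-N\Phi_+}\\0&G^0/G\end{bmatrix}.$$
As $\tau_+^{-1}$ is bounded, (11) and Lemma 2(i) give (18).

*Step 2: the origin.* The functions $X=-DH$ and $Y=\Xi^2/D-EH$ are holomorphic on $U_0$ and satisfy $YD-XE=\Xi^2$. By (17) and the maximum principle, they are as small as we wish if $c_1$ is small and $N_1$ is large. Let $\hat M$ be the continuation of $M$ from $\Omega_-$ to the unit disc, and set
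$$Z_0=\Xi^{-1}\hat M\begin{bmatrix}Y&X\\E&D\end{bmatrix}.$$
Then $\det Z_0=1$ and $\xi^NZ_0$ is holomorphic. The matrices $\hat M^{-1}Z_0Z_-^{-1}\hat M$ and $\hat M^{-1}Z_0Z_+^{-1}\hat M$ are respectively
$$\begin{bmatrix}D^0/D&X/D^0\\0&D/D^0\end{bmatrix},\qquad\begin{bmatrix}E^0/E&Y/E^0\\0&E/E^0\end{bmatrix}.$$
So (18) holds for $k_0<|k|\le2k_0$.

*Step 3: the endpoints.* By (14), $\Phi$ is $(\xi-b)^{3/2}$ times a function that is holomorphic and nonzero near $b$. Moreover $\arg\Phi_+\to\pi/4-\vartheta/2$ as $\xi\to b$ along $\Gamma$. Write $\Phi=\frac43\zeta^{3/2}$, where $\zeta$ is a conformal coordinate on $U_b$. With $\nu_0=\pi/6-\vartheta/3\in(0,\pi/18)$, the regions $\Omega_+,\Omega_\infty,\Omega_-$ are tangent at $b$ to the sectors
$$\arg\zeta-\nu_0\in(0,\pi/2),\quad(\pi/2,3\pi/2),\quad(3\pi/2,2\pi).$$
Powers of $\zeta$ refer to this determination of the argument. The matrices $M\langle\tau^{1/2}\rangle$ and
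$$S=\langle\zeta^{-1/4}\rangle\begin{bmatrix}1&i\\1&-i\end{bmatrix}$$
both have the same jump as $M$. Hence $B=M\langle\tau^{1/2}\rangle S^{-1}$ is single-valued and $O(|\zeta|^{-1/2})$. It is therefore holomorphic on $U_b$, and its determinant is a nonzero constant.

Let $y_1(x)=e^{-i\pi/6}\mathrm{Ai}(e^{-2\pi i/3}x)$ and $y_2(x)=e^{i\pi/6}\mathrm{Ai}(e^{-4\pi i/3}x)$, so that $y_2-y_1=i\,\mathrm{Ai}$. Define
$$\mathcal Y=2\sqrt\pi\,\langle N^{1/6}\rangle\begin{bmatrix}y_1&y_2\\y_1'&y_2'\end{bmatrix}(N^{2/3}\zeta),\qquad Z_b=B\,\mathcal Y\,\langle G^{1/2}\rangle .$$
Here $G^{1/2}$ is the holomorphic root on $U_b$ for which $F/G^{1/2}=\tau^{1/2}e^{N\Phi/2}(1+O(1/N))$. Put $\Sigma_\infty=I$, $\Sigma_-=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ and $\Sigma_+=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. We use the classical expansion
$$2\sqrt\pi\,\mathrm{Ai}(x)=x^{-1/4}e^{-\frac23x^{3/2}}\big(1+O(x^{-3/2})\big)$$
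and its derivative, both valid in closed subsectors of $|\arg x|<\pi$. On the overlap of $U_b$ with the chart $j\in\{\infty,+,-\}$, they give
$$\mathcal Y\,\Sigma_j^{-1}=(I+O(1/N))\,S\,\langle e^{N\Phi/2}\rangle .$$
Since $Z_j=M\langle F/G^{1/2}\rangle\Sigma_j\langle G^{1/2}\rangle$, this is (18). The matrix $Z_{\bar b}$ is defined by conjugation.

*Step 4: gluing.* Take a partition of unity $(\phi_j)$ subordinate to the charts, symmetric under conjugation, with $|\nabla\phi_j|\le C/|\xi|$. Put $Z=\sum\phi_jZ_j$. By (18), $Z=(I+O(1/k_0))Z_j$ on each chart. Since $\sum\bar\partial\phi_j=0$, the matrix $V=(\bar\partial Z)Z^{-1}$ satisfies $\|V\|\le C/|k\xi|$. It is supported in $\{|k|\ge k_0,\ |\xi|\le2\}$. Summing over dyadic annuli gives
$$\sup_\xi\int\frac{\|V(\eta)\|}{|\xi-\eta|}\,dA(\eta)\le\frac C{k_0},$$
where $dA$ is the area measure. For $k_0$ large, the contraction principle in $L^\infty$ yields a solution $\mathcal R=I+O(1/k_0)$ of
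$$\mathcal R(\xi)=I-\frac1\pi\int\frac{\mathcal R(\eta)V(\eta)}{\xi-\eta}\,dA(\eta).$$
It satisfies $\bar\partial\mathcal R=-\mathcal RV$, so $P=\xi^N\mathcal RZ$ is entire. As $\xi^{-N}P\to\langle F(\infty)\rangle$ at infinity, $P$ is a polynomial of degree $N$ with diagonal leading coefficient. It is real by symmetry, and
$$P=(I+O(1/k_0))\,\xi^NZ_j\quad\text{on each chart}.\tag{19}$$

*Step 5: conclusions.* Item (b) follows from (19). The polynomial $\det P$ is monic of degree $2N$ and is $O(\xi^{2N})$ at $0$, so it equals $\xi^{2N}$. Let $M_1,M_2$ be the columns of $M$. For $j=0,-,\infty$, the vector $Z_j\,\mathrm{col}(D,-E)$ equals respectively
$$\Xi\hat M_1,\qquad DFM_1,\qquad DF\big(M_1-GF^{-2}M_2\big).$$
The first expression completes (a).

On $\{\operatorname{Re}\xi\le0\}\cup\{\infty\}$ the matrix $M$ is continuous. Its entry $\cos\psi$ does not vanish there, because $e^{4i\psi}=1$ only at infinity, where $\psi=0$. On the part of this set where $|\xi|\ge1$, Lemma 2(iii) gives $GF^{-2}=O(e^{-cN})$. Hence (19) implies (c) for $k_0$ and $N_1$ large.

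Finally, the entries of $v\,\mathrm{adj}P$ are, up to sign, the determinants $v_1P_{j2}-v_2P_{j1}$, of degree less than $2N$. Each equals
$$(v_1D-v_2E)(P_{j2}Y_0-P_{j1}X_0)-(P_{j1}D-P_{j2}E)(v_2Y_0-v_1X_0).$$
The second product is $O(\xi^{2N})$ by (a), which proves (d). The argument for $\tilde D$ is identical. $\square$

### D. Assessment of the minimal order

**Theorem 1.** *Let $\lambda_c\in\Lambda$, $\mu\in\mathbb R$, and $\delta\ge0$ with $p+\delta>0$. For all $\lambda$ such that $\varepsilon=|\lambda-\lambda_c|>0$ is small enough, the least order of a controller (2) achieving the rate $\delta$ for the plant (1) satisfies*
$$\bar N-h-3<N_*(\lambda,\delta)<\bar N+2,$$
*where $\bar N$ is given by (10). In particular,*
$$N_*(\lambda,\delta)\sim\frac\kappa8\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .$$
*Moreover, for such $\varepsilon$ and for the least odd integer $N\ge\bar N$, the system (9) has a unique solution, and the corresponding linear controller achieves the rate $\delta$.*

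**Proof.** *Upper bound.* Let $N$ be the least odd integer with $N\ge\bar N$, and let $a=\delta+1/N$. As $\varepsilon\to0$ we have $N\to\infty$, $N\varepsilon\to0$ and $\Upsilon_N\le\varepsilon^\kappa$. We show that $H\to0$ on $\partial U_0$. By (7),
$$H(s)=\sum_{\sigma_j\in U_0}\frac{\Xi(\sigma_j)^2}{\gamma_jD'(\sigma_j)^2(s-\sigma_j)}.$$
The terms with $j\notin\mathcal J$ have denominators bounded away from zero, so they tend to zero by (17). For the others we use a further consequence of (17):
$$|\Xi|^2\le CN^{-3}\Upsilon_N\quad\text{for }|s+a|\le\rho^4+3/N.$$

A representation $(0,m)$ contributes one term, for which $|\gamma_m|\asymp\varepsilon$ and $|D'(\sigma_m)|\asymp1$. This term is $O(\varepsilon^{-1}N^{-3}\Upsilon_N)$.

For a representation $(n,m)$ with $n\ge1$, write $D=(s-\sigma_n)(s-\sigma_m)D_2$. Its two terms add up to
$$\frac{(-1)^n\Theta(\sigma_n)+(-1)^m\Theta(\sigma_m)}{(\sigma_m-\sigma_n)^2},\qquad\Theta(\sigma)=-\frac{\Xi(\sigma)^2}{2\sigma D_2(\sigma)^2(s-\sigma)}.$$
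By (3), $|\sigma_m-\sigma_n|\asymp\varepsilon$, so this sum is $O(\varepsilon^{-2}N^{-3}\Upsilon_N)$. If $\lambda_c/\pi^2$ is odd, then $n+m$ is odd and the numerator is a difference. Cauchy's estimate on discs of radius $1/N$ then improves the bound to $O(\varepsilon^{-1}N^{-2}\Upsilon_N)$.

In all cases $|H|\le o(1)+CN^{-2}\varepsilon^{-\kappa}\Upsilon_N\to0$, so Lemma 3 applies. The first row of $P$, normalized so that its first entry is monic in $s$, solves (9). The difference $v$ of two solutions satisfies $v\,\mathrm{adj}P=0$ by (d), so the solution is unique. By (c), $\chi$ has no zero in $\operatorname{Re}s>-a$. Lemma 1 shows that the controller achieves the rate $\delta$, and $N_*\le N<\bar N+2$.

*Lower bound.* Let $q,r,\chi$ correspond to a controller of order $N_*$ achieving the rate $\delta$. We apply Lemma 3 to $\tilde D$ with $a=\delta$. At the zeros of $\tilde D$ in $U_0$, the product $\tilde D'E$ stays away from zero as $\lambda\to\lambda_c$. So the condition on $H$ holds for every odd $N\ge N_1$, after increasing $N_1$. For the same reason, the construction of Step 2 with $1$ in place of $\Xi^2$ gives uniformly bounded $X_0,Y_0$ on $U_0$ with $Y_0\tilde D-X_0E=1$.

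Let $N$ be the least odd integer with $N\ge\max(N_1,N_*+h+1)$. The upper bound implies $N\varepsilon\to0$. The row $v=(qD_1,rD_*)$ has degree less than $N$, and $v_1\tilde D-v_2E=D_*\chi$.

Let $(n,m)$ be the representation that defines $p$, and put $\varrho=\sigma_m+\delta=\rho^4+O(\varepsilon)$. Consider the circles with center $-\delta$ and radii $\varrho$ and $\varrho+2/N$. The values of $|\xi|^N$ on them are comparable. On both, (b) and (17) give
$$\|P\|\le CN^{3/2}\Upsilon_N^{-1/2}|\xi|^N.$$
On the inner circle, $|\chi|\le|\chi(\sigma_m)|$ by (8). We estimate each of the $2N$ Taylor coefficients in (d) by Cauchy's inequality on the inner circle. On the outer circle this gives
$$\|v\,\mathrm{adj}P\|\le CN^{5/2}\Upsilon_N^{-1/2}|\xi|^N|\chi(\sigma_m)|.$$
Since $v=\xi^{-2N}(v\,\mathrm{adj}P)P$, we obtain $|r|\le CN^4\Upsilon_N^{-1}|\chi(\sigma_m)|$ on the outer circle, and hence inside it. Therefore
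$$|r(s)|+|r'(s)|\le CN^5\Upsilon_N^{-1}|\chi(\sigma_m)|\quad\text{for }|s-\sigma_m|\le1/N.\tag{20}$$

On the other hand, $\chi(\sigma_j)=-r(\sigma_j)E(\sigma_j)$, and $E(\sigma_m)=O(\varepsilon)$ by (7). If $\kappa=2$, then $\gamma_n$ and $\gamma_m$ have the same sign, while $D'$ has opposite signs at its consecutive zeros $\sigma_n,\sigma_m$. So $E(\sigma_n)E(\sigma_m)<0$. As $\chi$ keeps a constant sign on $(-\delta,\infty)$, the polynomial $r$ vanishes between $\sigma_n$ and $\sigma_m$. In both cases,
$$|\chi(\sigma_m)|\le C\varepsilon^\kappa\max_{|s-\sigma_m|\le C\varepsilon}\big(|r(s)|+|r'(s)|\big).\tag{21}$$

Since $\chi(\sigma_m)\ne0$, (20) and (21) yield $\Upsilon_N\le CN^5\varepsilon^\kappa$. This forces $N\to\infty$, so that $N\le N_*+h+2$ for small $\varepsilon$. As $\Upsilon_{N+1}\le CN^{-8}\Upsilon_N$, we get $\Upsilon_{N+1}<\varepsilon^\kappa$, that is, $N+1>\bar N$. The lower bound follows. The asymptotic equivalent is read from (10). $\square$

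**Remark 1.** The exponent $\kappa$ can be seen in (6). When two merging modes have residues of the same sign, the controller must have a zero between the two eigenvalues. This costs the second factor $\varepsilon$ in (21) and asymptotically doubles the order. When $p>0$ the theorem allows $\delta=0$, so the divergence persists even if no decay rate is prescribed.

We now compare with the controller of [1, Sec. II-B], which has $N_0$ controlled modes and order $N$. Let
$$G_0=\sum_{n\le N_0}\frac{\gamma_n}{s-\sigma_n},\qquad T_N=-2\sum_{n>N}\frac{(-1)^ns}{s-\sigma_n}.$$
That controller consists of an observer-based compensator $r_0/q_0$ of order $N_0$ for $G_0$, driven by $y-(G-G_0-T_N)u$. Its gains are such that the polynomial $\chi_0=\Pi_{N_0}(q_0-r_0G_0)$, of degree $2N_0$, has all its zeros in $\operatorname{Re}s<-\delta$.

**Proposition 1.** *Let $\lambda_c\in\Lambda$ and $\delta>0$. Fix $N_0$ such that, at $\lambda=\lambda_c$, $\sigma_n<-\delta$ for all $n>N_0$. There is $c>0$ such that, for all small $\varepsilon>0$ and any choice of such gains, this controller achieves the rate $\delta$ only if $N\ge c\,\varepsilon^{-\kappa/4}$.*

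**Proof.** The characteristic function is $\chi=\Pi_ND\,\Pi_{N_0}^{-2}\Psi$, where $\Psi=\chi_0-r_0\Pi_{N_0}T_N$. By Lemma 1, $\Psi$ has no zero in $\operatorname{Re}s>-\delta$. Rescale $(q_0,r_0)$ so that the coefficient vector of $r_0$ has norm one.

We have $\chi_0(\sigma_j)=-r_0(\sigma_j)\gamma_j\Pi_{N_0}'(\sigma_j)$ for $j\le N_0$. The proof of (21) therefore gives $\chi_0(\sigma_m)=O(\varepsilon^\kappa)$. The Taylor coefficients of $\chi_0$ at $-\delta$ have the same sign, so all of them are $O(\varepsilon^\kappa)$.

Suppose that $N^4\varepsilon^\kappa\to0$ along a sequence. Then $N\to\infty$ by Theorem 1. Since $1/(s-\sigma_n)=(n\pi)^{-4}+O(n^{-6})$, we have $(-1)^N(N\pi)^4T_N(s)\to s$ locally uniformly. Along a subsequence, $(-1)^{N+1}(N\pi)^4\Psi$ thus converges to a nonzero polynomial multiple of $\Pi_{N_0}$, taken at $\lambda=\lambda_c$. This limit vanishes at $p>-\delta$, which contradicts Hurwitz's theorem. $\square$

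## III. Minimal order for arbitrary noncritical parameters

We now let $\lambda$ and $\delta$ vary freely. Given $\lambda\notin\Lambda$ and $\delta\ge1$, let $\lambda_c$ be a point of $\Lambda$ nearest to $\lambda$, and define $\varepsilon,p,\rho$ as before. Put
$$\nu=\sqrt\lambda+\delta^{1/4},\qquad\ell=\max\{0,\log(1/\varepsilon)\}.$$
Note that $\lambda_c\le C\nu^2$ and $1\le\rho\le C\nu$.

**Theorem 2.** *For all $\lambda\in(0,\infty)\setminus\Lambda$, $\delta\ge1$ and $\mu\in\mathbb R$, the least order of a controller (2) achieving the rate $\delta$ for the plant (1) satisfies, with absolute constants,*
$$1+N_*(\lambda,\delta)\asymp\sqrt\lambda+\delta^{1/4}+\frac{\ell}{\log(2+\ell/\rho)}.$$
*The upper bound is obtained with a linear controller.*

The proof occupies the next two subsections. Both use the elementary fact that the solution $x\ge0$ of $x\log(2+x/\rho)=\ell$ is comparable to $\ell/\log(2+\ell/\rho)$.

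### A. Proof of the lower bound

Let $q,r,\chi$ correspond to a controller of order $N_*$ achieving the rate $\delta$.

*Step 1: $1+N_*\ge c\nu$.* Otherwise there is a sequence of parameters with $(1+N_*)/\nu\to0$. We pass to subsequences freely. Then $\lambda/\nu^2\to l$ and $\delta/\nu^4\to d$, with $\sqrt l+d^{1/4}=1$.

Put $s=\nu^4\zeta$. Let $u_1(\zeta)\ge u_2(\zeta)\ge0$ be the values of $|\operatorname{Im}\sqrt x|$ at the two roots of $x^2-lx+\zeta$. These functions are continuous and vanish at $\zeta_0=l^2/4>-d$. If $u_2=0$ or $u_1=u_2$, then the two roots are real or conjugate, so $\zeta$ is real. Off the real axis we thus have $u_1>u_2>0$, and $u_2$ is harmonic and nonconstant in each half-plane. There, (4) gives
$$\nu^{-1}\log|D|\to u_1+u_2,\qquad\nu^{-1}\log|E|\to u_1 .$$

For a polynomial $Q=A\prod(\zeta-\zeta_j)$, write $[Q]=|A|\prod\max(1,|\zeta_j|)$. If $Q\ne0$ has degree at most $N_*$, then on each compact set $\log(|Q|/[Q])$ is bounded above by $O(N_*)$ and has $L^1$ norm $O(N_*)$. Rescale $(q,r)$ so that $\max([q],[r])=1$. Then $\nu^{-1}\log|q|$ and $\nu^{-1}\log|r|$ converge almost everywhere to constants $c_q,c_r\in[-\infty,0]$ whose maximum is $0$. The set where $c_q+u_2=c_r$ is negligible, so
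$$\nu^{-1}\log|\chi|\to U=u_1+\max(c_q+u_2,\,c_r)\quad\text{almost everywhere}.$$

On compact subsets of $\operatorname{Re}\zeta>-d$, the functions on the left are eventually harmonic by Lemma 1, and uniformly bounded above by (5). By Harnack's theorem, the continuous function $U$ is harmonic in this half-plane. But $U\ge u_1\ge0$, $U(\zeta_0)=0$ and $U\not\equiv0$. This contradicts the minimum principle.

*Step 2: the term involving $\ell$.* If $\varepsilon\lambda_c>1/2$, then $\ell\le C\nu$ and Step 1 suffices. Assume that $\varepsilon\lambda_c\le1/2$. Put
$$N=\max(N_*,\lceil\nu\rceil),\qquad\varrho_1=2(2\pi N)^4,\qquad\mathfrak m(\varrho)=\max_{|s+\delta|\le\varrho}|\chi(s)|.$$
By Step 1, $N\le C(1+N_*)$.

For $N\le j\le2N$, (7) gives $|E(\sigma_j)|\ge c$, hence $|r(\sigma_j)|\le C\mathfrak m(\varrho_1)$. These $N+1$ nodes are at least $cN^3$ apart by (3). On the disc $|s+\delta|\le2\varrho_1$, their Lagrange basis polynomials are therefore bounded by
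$$\frac{(CN^4)^N}{(cN^3)^N\,i!\,(N-i)!}\le C^N,\qquad0\le i\le N.$$
So $|r|\le C^N\mathfrak m(\varrho_1)$ on that disc.

For real $s\ge\lambda^2$ we have $\beta=\bar\alpha$ and $D=|f(\alpha)|^2\ge(\operatorname{Im}\sqrt\alpha)^2/|\alpha|\ge1/4$. Interpolating $q=(\chi+rE)/D$ at $N+1$ equally spaced points of $[N^4,2N^4]$, and using (5), gives the same bound for $q$. Using (5) again, we get $\mathfrak m(2\varrho_1)\le C^N\mathfrak m(\varrho_1)$. Since $\log\mathfrak m$ is convex in $\log\varrho$,
$$\log\frac{\mathfrak m(\varrho_1)}{\mathfrak m(\varrho)}\le CN\log\frac{\varrho_1}\varrho,\qquad0<\varrho\le\varrho_1.\tag{22}$$

Let $(n,m)$ be the representation defining $p$. Then $|\sigma_m-p|\le\varepsilon\lambda_c$, so $\varrho=\sigma_m+\delta$ lies in $[\rho^4/2,\varrho_1]$. In (7) with $j=m$, the numerator vanishes at $\lambda=\lambda_c$ and has derivative in $\lambda$ bounded by $2$, while the denominator exceeds $\pi^2-1$. Hence $|E(\sigma_m)|\le\varepsilon$, and (8) gives
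$$\mathfrak m(\varrho)=|r(\sigma_m)E(\sigma_m)|\le\varepsilon\,C^N\mathfrak m(\varrho_1).$$
With (22), this yields $\ell\le CN\log(2+N/\rho)$, which completes the lower bound.

### B. Proof of the upper bound

We use a functional observer with slow poles to attenuate the neglected modes, in the spirit of [11]. Let $N\ge N_0=\lceil\nu\rceil$. Choose $a\in(\delta,2\delta]$ such that $-a$ is not an eigenvalue of $\mathcal A$, and put
$$W=(s+a)^N,\qquad W_0=(s+2\nu^4)^{N_0}.$$
Define
$$r(s)=-\sum_{j\le N_0}\frac{W_0(\sigma_j)\,W(\sigma_j)}{\gamma_j\,\Pi_{N_0}'(\sigma_j)\,\Pi_N'(\sigma_j)}\,\frac{\Pi_N(s)}{s-\sigma_j},\qquad Q=\frac rW,$$
$$q=W\Big(1+QG-\sum_{n\ge1}\frac{\gamma_nQ(\sigma_n)}{s-\sigma_n}\Big).$$
By (6), $q-W+r$ is a convergent sum of multiples of the functions
$$W(s)\,\frac{sQ(s)-\sigma_nQ(\sigma_n)}{s-\sigma_n},$$
which are polynomials of degree less than $N$. So $q$ is a real monic polynomial of degree $N$, and $\deg r<N$.

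By construction, $Q(\sigma_n)=0$ for $N_0<n\le N$. For $j\le N_0$, the number $-\gamma_jQ(\sigma_j)$ is the residue of $W_0/\Pi_{N_0}$ at $\sigma_j$. Therefore
$$\chi=\frac{WD}{\Pi_{N_0}}\big(W_0-\Pi_{N_0}T\big),\qquad T=\sum_{n>N}\frac{\gamma_nQ(\sigma_n)}{s-\sigma_n}.\tag{23}$$
For $n>N_0$ we have $-\pi^4n^4\le\sigma_n\le-80n^4$ and $a\le2n^4$. So in the half-plane $\operatorname{Re}s\ge-\delta$ the first factor of $\chi$ does not vanish, and $|\gamma_n/(s-\sigma_n)|\le C$ for $n>N$. We also have $|\Pi_{N_0}/W_0|\le C^{N_0}$ there. It remains to bound $T$.

For $j\le N_0$, let $\varepsilon_j$ be the minimum of $1$ and of the numbers $|\lambda-(i^2+j^2)\pi^2|$ over integers $i\ge0$, $i\ne j$. Then $|\gamma_j|\ge\varepsilon_j$. We claim that
$$|\Pi_{N'}'(\sigma_j)|\ge\varepsilon_j\,(N'/C)^{4N'},\qquad N'\ge N_0.\tag{24}$$
Indeed, let $x=\lambda/\pi^2-j^2$ and let $i_0$ be an integer nearest to $\sqrt{\max(x,0)}$. By (3), for $i\ne j,i_0$,
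$$|\sigma_j-\sigma_i|=\pi^4|i^2-j^2|\,|i^2-x|\ge i^2\,|i-j|\,|i-i_0|.$$
The factor with $i=i_0$, if present, is at least $\varepsilon_j$. Multiplying these bounds and applying Stirling's formula proves (24).

Next,
$$\varepsilon_j^{-3}|W(\sigma_j)|\le(C\nu^4)^N+e^{3\ell}(C\rho^4)^N.\tag{25}$$
If $\varepsilon_j\lambda_c\ge1$, this follows from $|\sigma_j+a|\le C\nu^4$ and $\lambda_c\le C^N$. Otherwise $\varepsilon_j=\varepsilon$ and $j\in\mathcal J$, because $\Lambda\subset\pi^2\mathbb Z$. Then $|\sigma_j|\le p+1$, so that $|\sigma_j+a|\le C\rho^4$.

Finally, $|W_0(\sigma_j)|\le(C\nu^4)^{N_0}$ and, for $n>N$,
$$\Big|\frac{\Pi_N(\sigma_n)}{(\sigma_n-\sigma_j)W(\sigma_n)}\Big|\le\frac{C^N}{n^4}.$$
Combining these estimates with (24) and (25), we obtain on $\operatorname{Re}s\ge-\delta$
$$\Big|\frac{\Pi_{N_0}T}{W_0}\Big|\le\Big(\frac{C\nu}N\Big)^{4N}+e^{3\ell}\Big(\frac{C\rho}N\Big)^{4N}.$$
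Since $\rho\le C\nu$, the right-hand side is less than $1$ as soon as $N$ exceeds a sufficiently large absolute multiple of $\nu+\ell/\log(2+\ell/\rho)$. By (23) and Lemma 1, the controller then achieves the rate $\delta$. Theorem 2 is proved. $\square$

## IV. Numerical illustration

Evaluating the constants of Section II-B gives $\vartheta\approx1.12$, $\theta\approx2.83$ and $c_*\approx0.79$. These approximations are not used in the proofs. The table shows $\bar N$ for $\delta=0.5$ near two critical values of opposite parity, together with the growth rate in Proposition 1.

| $\lambda_c$ | $p$ | $\kappa$ | $\bar N$ at $\varepsilon=10^{-12}$ | $\bar N$ at $\varepsilon=10^{-100}$ | Lower bound for the modal design |
|---|---|---|---|---|---|
| $5\pi^2$ | $4\pi^4$ | 1 | 6.1 | 17.7 | $c\,\varepsilon^{-1/4}$ |
| $10\pi^2$ | $9\pi^4$ | 2 | 9.1 | 29.7 | $c\,\varepsilon^{-1/2}$ |

In both cases $h=2$, so Theorem 1 places $N_*$ between $\bar N-5$ and $\bar N+2$ for small $\varepsilon$. The entries are evaluations of (10) and not simulations. The theorem does not specify how small $\varepsilon$ must be.

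## V. Conclusion

This paper has determined the minimal order of time-invariant $C^2$ controllers, without feedthrough, for the local stabilization of a nonlinear KSE with one Dirichlet input and one Neumann output. Near a fixed critical value and for a fixed positive decay rate, the order is known up to a bounded additive error, and a linear Padé controller is optimal to that accuracy. For all noncritical parameters and decay rates $\delta\ge1$, it is known up to absolute multiplicative constants. The results concern only the number of controller states. They do not estimate the region of attraction or the sensitivity to the controller coefficients, and the lower bounds do not cover time-varying or nonsmooth controllers.
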